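# AN ELEMENTARY PROOF OF BIGOT'S THRESHOLDING THEOREM FOR WAVELET MAXIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal with one nonoscillating and isolated singularity, observed in Gaussian white noise and analyzed with a compactly supported $C^2$ wavelet. Bigot showed that, over a suitable range of scales, a threshold retains the wavelet maximum created by the singularity and removes the coefficients located away from it. His proof rests on the Gumbel limit law for stationary Gaussian processes. We give a short, self-contained proof with the same hypotheses, threshold and range of scales. The noise is controlled by the fundamental theorem of calculus and Markov's inequality, without extreme value theory, level crossings or chaining. The same device gives a version that is simultaneous in the scale, and hence Bigot's adaptive rate. We also recover his bounds on the estimated scale. When the order of the singularity is a positive integer, we assume for these bounds that the Lipschitz exponent is attained, and we show that they can fail otherwise.

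**Mathematics Subject Classification.** 62G05, 62G08, 60G15.

## 1. Introduction

The singularities of a signal leave large values in its continuous wavelet transform at fine scales, and Mallat and Hwang [8] showed how to locate them from the modulus maxima of the transform. Bigot [2] gave a statistical version of this principle for a nonoscillating and isolated singularity in the white noise model. His main result, Proposition 3.1 of [2], concerns a compactly supported $C^2$ wavelet and the threshold $\delta\sigma n^{-1/2}\sqrt{2\log(n\log n)}$. It states that, for every $\delta>1$, this threshold separates the singularity from the rest of the signal.

The difficult step is to bound the noise over a continuum of locations. Since $\delta$ may be arbitrarily close to 1, the bound must have the exact Gaussian exponent. Bigot obtains it from the Gumbel limit law for the maximum of a stationary normal process, using two theorems of Leadbetter *et al.* [7]. Haltmeier and Munk [6] also rely on continuous-time extreme value theory for the related translation invariant transform. The shortest earlier route that we know is to bound the probability of an exceedance by the expected number of level crossings, as in Davies [4], and to evaluate this number by the formula of Rice [9]. The work then lies in the proof of Rice's formula (see Azaïs and Wschebor [1], Chap. 3). Bounds over all locations and scales at once were obtained by Dümbgen and Spokoiny [5] through chaining.

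In this paper, we show that these tools can be dispensed with. If $Z$ is the transform of the noise at one scale, the maximum of $e^{tZ}$ is at most its initial value plus its total variation. The expectation of this quantity is immediate, because $Z(x)$ and $Z'(x)$ are independent, and Markov's inequality then gives the exact exponent.

The ingredients are classical. Bounds on the maximum of a random function through moments of the function and of its derivative go back at least to Whittle [10], and the exponential form of Markov's inequality is that of Chernoff [3]. Our computation can be viewed as Rice's bound averaged over the levels, which removes the need to count crossings. The resulting inequality is slightly weaker than Rice's and is not claimed as new. Our point is that it takes a few lines to prove and is enough for the whole theorem. The deterministic estimates on the signal follow those of [2], and we prove them here as well.

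Section 2 fixes the notation. Section 3 states the main result and its consequences for a singularity of unknown order. Section 4 examines the limits of these statements, and Section 5 comments on the method. All propositions are proved in the appendix, where the proof of the main result comes first and can be read on its own.

## 2. Wavelets and local regularity

Let $r\ge1$ be an integer, let $\theta$ be a real $C^r$ function supported in $[-C,C]$, and let $\psi=(-1)^r\theta^{(r)}$. As in Proposition 3.1 of [2], we assume throughout that $\psi$ is $C^2$ and that $\|\psi\|_2=1$. The wavelet $\psi$ is orthogonal to the polynomials of degree less than $r$. For $s>0$, put $\psi_s(u)=s^{-1/2}\psi(u/s)$, and write $\psi_s'$ and $\psi_s''$ for the derivatives of $\psi_s$. The wavelet transform of $f\in L^2(\mathbb R)$ is

$$W_s(f)(x)=\int f(u)\psi_s(u-x)\,\mathrm du=s^{1/2}\int_{-C}^{C}f(x+sv)\psi(v)\,\mathrm dv.\tag{2.1}$$

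We call $f$ pointwise Lipschitz $\alpha'\ge0$ at $x_0$ if, for some constant $L$ and some polynomial $Q$ of degree at most $\lfloor\alpha'\rfloor$,

$$|f(x)-Q(x-x_0)|\le L|x-x_0|^{\alpha'}\quad\text{for all }x\in\mathbb R.\tag{2.2}$$

If such exponents exist and their supremum is $\alpha$, then $f$ has a *singularity of order* $\alpha$ at $x_0$. The supremum need not be attained.

## 3. Singularity estimation in white noise

### 3.1. The white noise model

The observation is $Y_n(\mathrm dx)=f(x)\mathrm dx+\tau B(\mathrm dx)$, where $\tau=\sigma/\sqrt n$ with $\sigma>0$ fixed, and $B$ is a standard Brownian motion. Following [2], we extend $f\in L^2([0,1])$ by zero and take $B$ on the whole line, so that

$$W_s(Y_n)(x)=W_s(f)(x)+\tau W_s(B)(x),\qquad x\in[0,1].\tag{3.1}$$

For a compactly supported $C^1$ function $g$, the Wiener integral is $\int g\,\mathrm dB=-\int g'(u)B(u)\,\mathrm du$. These integrals are jointly normal and centered, and their covariance is the $L^2$ inner product. In particular,

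$$W_s(B)(x)=\int\psi_s(u-x)B(\mathrm du)=-\int\psi_s'(u-x)B(u)\,\mathrm du\tag{3.2}$$

is standard normal at each point and continuous in $(x,s)$.

### 3.2. Assumptions on the singularity

Fix $0\le\alpha<r$ and $x_0\in\,]0,1[$. The first three assumptions express Bigot's notion of a nonoscillating and isolated singularity. The fourth is his boundary condition.

**Assumption 3.1.** *The point $x_0$ is a singularity of order $\alpha$ of $f$.*

**Assumption 3.2.** *There are constants $B_1>0$ and $\gamma\le0$, and a line $m(s)$ of local maxima of $|W_s(f)|$, such that for all small $s$,*

$$|m(s)-x_0|\le Cs\qquad\text{and}\qquad|W_s(f)(m(s))|\ge B_1|\log s|^\gamma s^{\alpha+1/2}.$$

**Assumption 3.3.** *On $[0,1]\setminus\{x_0\}$, $f$ is $C^r$ and $|f^{(r)}(x)|\le B_2|x-x_0|^{\alpha-r}$ for a constant $B_2$.*

**Assumption 3.4.** *The derivatives of $f$ of orders $0,\dots,r$ vanish at $0$ and at $1$.*

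### 3.3. Thresholding the wavelet maxima

Fix $\rho\in\,]\alpha,r[$, $\beta>0$ and $\delta>1$. Put

$$\epsilon=\frac{r-\rho}{r-\alpha}\in\,]0,1[,\qquad K_s=\{x\in[0,1]:|x-x_0|\le C(s^\epsilon-s)\}.$$

Define the scales $s_\kappa$, for $\kappa\ge0$, and the scale $s_{\alpha^*}$ by

$$s_\kappa^{\kappa+1/2}=\tau,\qquad s_{\alpha^*}^{\alpha+1/2}=\tau n^\beta\sqrt{\log n}.$$

The threshold is $\lambda_n=\tau t_n$, where $t_n=\delta\sqrt{2\log(n\log n)}$. The last assumption says that $s_{\alpha^*}=o(s_\rho)$.

**Assumption 3.5.** $n^{2\beta}\log n=o\big(n^{1-\frac{2\alpha+1}{2\rho+1}}\big)$.

We can now state the main result.

**Proposition 3.1** (Bigot [2]). *Under Assumptions 3.1–3.5, as $n\to\infty$:*

(i) *uniformly over $1/n\le s\le s_\rho$,*

$$P\Big(\sup_{x\in[0,1]\setminus K_s}|W_s(Y_n)(x)|<\lambda_n\Big)\to1;$$

(ii) *uniformly over $s_{\alpha^*}\le s\le s_\rho$,*

$$P\big(|W_s(Y_n)(m(s))|>\lambda_n\big)\to1.$$

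Let $\hat m(s)$ be the smallest maximizer of $|W_s(Y_n)|$ on $[0,1]$. When both events occur, $\hat m(s)$ belongs to $K_s$. Hence $|\hat m(s_{\alpha^*})-x_0|=\mathcal O_p(s_{\alpha^*}^\epsilon)$, which is the rate obtained in [2] for known $\alpha$.

### 3.4. The case of an unknown order

Let $\hat s$ be the smallest $s\in[1/n,1]$ such that $\max_{x\in[0,1]}|W_s(Y_n)(x)|\ge\lambda_n$, with $\hat s=1$ if there is none. Bigot's adaptive estimator is $\hat m(\hat s_*)$, where $\hat s_*=\min(\hat s\,n^{2\beta}\log n,\,s_\rho)$. These random scales depend on a continuum of values of $s$. Their study therefore needs a bound that holds at all scales together, whereas the bounds in [2] are proved one scale at a time. Part (i) below supplies it.

**Proposition 3.2.** *Under Assumptions 3.1–3.5, the following statements hold.*

(i) *With probability tending to one, the two inequalities of Proposition 3.1 hold simultaneously at all scales in their respective ranges.*

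(ii) *If $f$ is pointwise Lipschitz $\alpha'$ at $x_0$, where $0\le\alpha'\le\alpha$, then $P(s_{\alpha'}<\hat s\le s_{\alpha^*})\to1$. One can always take $\alpha'=\alpha$ when $\alpha$ is not a positive integer.*

(iii) *The adaptive estimator satisfies*

$$|\hat m(\hat s_*)-x_0|=\mathcal O_p\left(\Big(\frac{\log n}{n}\Big)^{\frac{\epsilon}{2\alpha+1}}n^{\frac{\epsilon\beta}{\alpha+1/2}}\,n^{2\epsilon\beta}(\log n)^\epsilon\right).$$

Part (ii) with $\alpha'=\alpha$ is Proposition 3.2 of [2], whose proof tacitly uses (2.2) with exponent $\alpha$. Section 4.2 shows that this condition cannot be omitted in general. It is not needed for Proposition 3.1 or for the rate (iii).

## 4. The choice of the threshold and an example

### 4.1. The scaling coefficient $\delta$

The elementary bound also reaches the value $\delta=1$, which is not covered in [2]. No smaller value is possible.

**Proposition 4.1.** *Under Assumptions 3.1–3.5, Proposition 3.1 remains true for $\delta=1$. For $0<\delta<1$ and $s=1/n$, the probability in its part (i) tends to zero.*

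### 4.2. A singularity whose exponent is not attained

Take $r=2$ and an even $C^\infty$ function $\theta\ge0$ with $\theta(0)>0$ and $\theta''(0)<0$. Let $h(u)=-|u|\log|u|$, with $h(0)=0$. Let $f$ equal $h(x-x_0)$ near $x_0$, be smooth elsewhere, and vanish near $0$ and $1$. Assumptions 3.1, 3.3 and 3.4 hold with $\alpha=1$.

Since $h(sw)=s|w|\log(1/s)+sh(w)$, formula (2.1) gives, for $|y|\le1$ and small $s$,

$$W_s(f)(x_0+sy)=s^{3/2}\big(2\theta(y)\log(1/s)+g(y)\big),\qquad g(y)=\int h(w)\psi(w-y)\,\mathrm dw.$$

The function $g$ is smooth and even. Thus $x_0$ is a strict local maximum of $|W_s(f)|$ for small $s$, and Assumption 3.2 holds with $m(s)=x_0$ and $\gamma=0$.

At the scale $s_\alpha=(\sigma^2/n)^{1/3}$, we have $W_{s_\alpha}(f)(x_0)\sim\frac23\theta(0)\tau\log n$. This is much larger than $\lambda_n$, while the noise at that point has standard deviation $\tau$. Therefore $P(\hat s\le s_\alpha)\to1$, and the conclusion of Proposition 3.2(ii) with $\alpha'=\alpha$ fails for this signal.

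## 5. Some related remarks

The proof of Proposition 3.1 uses neither Assumption 3.1 nor the fact that $m(s)$ is a local maximum. The bound on the noise (Lemma 2 below) does not use stationarity or the decay of correlations. It needs only a $C^1$ Gaussian process of unit variance and a bound on the variance of its derivative.

At level $t$, Rice's formula improves Lemma 2 by a factor of order $t$. This matters when a threshold is calibrated to a prescribed error probability. Proposition 4.1 shows that it has no effect on the admissible values of $\delta$.

## Appendix

### Proof of Proposition 3.1

We need one bound for the signal and one for the noise.

**Lemma 1.** *There is a constant $A$ such that $|W_s(f)(x)|\le As^{\rho+1/2}$ whenever $s^{1-\epsilon}\le1/4$ and $x\in[0,1]\setminus K_s$.*

*Proof.* By Assumptions 3.3 and 3.4, $f$ is $C^r$ on $\mathbb R\setminus\{x_0\}$. If $|x-x_0|>Cs$, we can integrate by parts $r$ times in (2.1) and obtain

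$$|W_s(f)(x)|=s^{r+1/2}\Big|\int_{-C}^Cf^{(r)}(x+sv)\theta(v)\,\mathrm dv\Big|\le B_2\|\theta\|_1\,s^{r+1/2}\big(|x-x_0|-Cs\big)^{\alpha-r}.\tag{A.1}$$

Under the conditions of the lemma, $|x-x_0|-Cs>C(s^\epsilon-2s)\ge Cs^\epsilon/2$. Since $\epsilon(\alpha-r)=\rho-r$, the claim follows. $\square$

**Lemma 2.** *For all $s,t>0$,*

$$P\Big(\max_{x\in[0,1]}|W_s(B)(x)|\ge t\Big)\le2\Big(1+\frac{t\|\psi'\|_2}{s}\Big)e^{-t^2/2}.$$

*Proof.* Write $Z=W_s(B)$. By (3.2), $Z$ is $C^1$ and

$$Z'(x)=\int\psi_s''(u-x)B(u)\,\mathrm du=-\int\psi_s'(u-x)B(\mathrm du).$$

Thus $Z'(x)$ has standard deviation $\|\psi'\|_2/s$, and it is independent of $Z(x)$ because $\int\psi_s\psi_s'=0$. By the fundamental theorem of calculus,

$$\max_{x\in[0,1]}e^{tZ(x)}\le e^{tZ(0)}+t\int_0^1|Z'(x)|\,e^{tZ(x)}\,\mathrm dx.$$

Since $Ee^{tZ(x)}=e^{t^2/2}$, the right side has expectation at most $(1+t\|\psi'\|_2/s)e^{t^2/2}$. Apply Markov's inequality at the level $e^{t^2}$, and do the same for $-Z$. $\square$

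Let $n$ be large and $1/n\le s\le s_\rho$. By Lemma 1, $|W_s(f)|\le As_\rho^{\rho+1/2}=A\tau$ on $[0,1]\setminus K_s$. Hence the event in (i) can fail only if $\max_{[0,1]}|W_s(B)|\ge t_n-A$. By Lemma 2, this has probability at most

$$2\big(1+nt_n\|\psi'\|_2\big)e^{-(t_n-A)^2/2}=n^{1-\delta^2+o(1)}.$$

The bound does not depend on $s$ and tends to zero, which proves (i).

For large $n$ we have $s_{\alpha^*}^{2\alpha+1}=\sigma^2n^{2\beta-1}\log n\ge1/n$, so $s_{\alpha^*}\ge1/n$. Since $\gamma\le0$, Assumption 3.2 gives, for large $n$ and all $s_{\alpha^*}\le s\le s_\rho$,

$$|W_s(f)(m(s))|\ge B_1\tau n^\beta(\log n)^{\gamma+1/2}\ge2\lambda_n.\tag{A.2}$$

Hence the event in (ii) can fail only if the standard normal variable $W_s(B)(m(s))$ has modulus at least $t_n$. As $t_n\to\infty$, this proves (ii) and completes the proof of Proposition 3.1. $\square$

### Proof of Proposition 3.2

We now apply the fundamental theorem of calculus in both variables. Write $Z(x,s)=W_s(B)(x)$ and $R_n=[0,1]\times[1/n,1]$.

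**Lemma 3.** *For $0<a<1/2$, there is a constant $c$ such that $E\max_{R_n}e^{aZ^2}\le cn$ for all $n\ge1$.*

*Proof.* Suppose first that $\psi$ is $C^\infty$, with $\|\psi\|_2\le1$, and put $F=e^{aZ^2}$. Then

$$\max_{R_n}F\le F(0,1)+\int_0^1|\partial_xF(x,1)|\,\mathrm dx+\int_{1/n}^1|\partial_sF(0,s)|\,\mathrm ds+\iint_{R_n}|\partial_x\partial_sF|\,\mathrm dx\,\mathrm ds.\tag{A.3}$$

The variables $s\partial_xZ$, $s\partial_sZ$ and $s^2\partial_x\partial_sZ$ are given by (3.2) with $\psi(v)$ replaced, respectively, by

$$-\psi'(v),\qquad-\tfrac12\psi(v)-v\psi'(v),\qquad\tfrac32\psi'(v)+v\psi''(v).$$

They are therefore centered normal variables whose variances do not depend on $(x,s)$. Each of $F$, $s\partial_xF$, $s\partial_sF$ and $s^2\partial_x\partial_sF$ is $F$ times a fixed polynomial in these variables and $Z$.

Fix $1<p<1/(2a)$, so that $EF^p\le(1-2ap)^{-1/2}$. By Hölder's inequality, the four quantities have first absolute moments at most $c_0$, where $c_0$ depends only on $a$ and on upper bounds for $C$, $\|\psi'\|_2$ and $\|\psi''\|_2$. The right side of (A.3) thus has expectation at most $c_0(1+\log n+n)\le2c_0n$.

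If $\psi$ is only $C^2$, convolve it with smooth probability densities whose supports shrink to $\{0\}$. This does not increase the $L^2$ norms of $\psi$, $\psi'$ and $\psi''$, and the supports stay bounded. The first derivatives converge uniformly, so by (3.2) the corresponding fields converge to $Z$ uniformly on $R_n$. Fatou's lemma gives the result. $\square$

Choose $a<1/2$ with $2a\delta^2>1$. For each constant $D\ge0$, Lemma 3 and Markov's inequality give, for large $n$,

$$P\Big(\max_{R_n}|Z|\ge t_n-D\Big)\le cn\,e^{-a(t_n-D)^2}=n^{1-2a\delta^2+o(1)}\to0.\tag{A.4}$$

Together with Lemma 1 and (A.2), the case $D=A$ proves (i). In particular, $P(\hat s\le s_{\alpha^*})\to1$.

For (ii), we claim that there is a constant $A'$ such that $|W_s(f)(x)|\le A's^{\alpha'+1/2}$ for all $x\in[0,1]$ and $s\le1$. If $|x-x_0|\ge2Cs$, this follows from (A.1). Otherwise, subtract the polynomial of (2.2) from $f$ in (2.1). Its degree is less than $r$, so the integral is unchanged, and

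$$|W_s(f)(x)|\le L(3C)^{\alpha'}\|\psi\|_1s^{\alpha'+1/2}.$$

The claim gives $|W_s(f)|\le A'\tau$ for $s\le s_{\alpha'}$ and large $n$. Then (A.4) with $D=A'$ shows that $P(\hat s>s_{\alpha'})\to1$.

We next check that (2.2) holds with exponent $\alpha$ when $\alpha$ is not a positive integer. For $\alpha=0$ this is the definition, so suppose that $\alpha$ is not an integer. For $\mu\ne-1$, a primitive of a continuous function that is $O(h^\mu)$ as $h\downarrow0$ is a constant plus $O(h^{\mu+1})$. Integrating the bound of Assumption 3.3 $r$ times on each side of $x_0$, we get

$$f(x_0+h)=Q_\pm(h)+O(|h|^\alpha)\qquad\text{as }h\to0^\pm,$$

with polynomials $Q_\pm$ of degree at most $\lfloor\alpha\rfloor$. By Assumption 3.1, (2.2) holds for some polynomial $Q$ and some exponent in $]\lfloor\alpha\rfloor,\alpha]$. This forces $Q_+=Q_-=Q$, so (2.2) holds with exponent $\alpha$ near $x_0$. It also holds away from $x_0$, because $f$ is bounded there and $\deg Q\le\alpha$.

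For (iii), note that $s_{\alpha^*}/s_\alpha=(n^{2\beta}\log n)^{1/(2\alpha+1)}$. We can therefore choose an exponent $\alpha'$ satisfying (2.2) such that $s_{\alpha'}n^{2\beta}\log n\ge s_{\alpha^*}$ for large $n$: take $\alpha'=0$ if $\alpha=0$, and $\alpha'$ close enough to $\alpha$ otherwise. By (ii) and Assumption 3.5, with probability tending to one,

$$s_{\alpha^*}\le\hat s_*\le\min\big(s_\rho,\ s_{\alpha^*}n^{2\beta}\log n\big).$$

On the intersection with the event in (i), we have $\hat m(\hat s_*)\in K_{\hat s_*}$. Hence $|\hat m(\hat s_*)-x_0|\le C(s_{\alpha^*}n^{2\beta}\log n)^\epsilon$, which is the stated rate. $\square$

### Proof of Proposition 4.1

The proof of Proposition 3.1(ii) is valid for every $\delta>0$, so only part (i) is at issue.

Let $\delta=1$ and $1/n\le s\le s_\rho$, and put $b_s=A(s/s_\rho)^{\rho+1/2}\le A$. Lemma 1 gives $|W_s(f)|\le\tau b_s$ on $[0,1]\setminus K_s$. By Lemma 2 with $t=t_n-b_s$, the probability of failure is at most a constant times

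$$\frac{t_n}{n\log n}\cdot\frac{e^{t_nb_s}}{s}.$$

The logarithm of the second factor is convex in $\log s$, so this factor is largest at an endpoint. At $s=1/n$ it equals $n(1+o(1))$, because $b_s=An^{-\rho}/\sigma$. At $s=s_\rho$ it equals $n^{1/(2\rho+1)+o(1)}=o(n)$. The probability of failure is thus $O((\log n)^{-1/2})$, uniformly in $s$.

Now let $0<\delta<1$ and $s=1/n$. For large $n$, the set $[0,1]\setminus K_s$ contains at least $n/(4C)$ points at mutual distances at least $2C/n$. The values of $W_s(B)$ at these points are independent standard normal variables. Each exceeds $t_n+A$ with probability $n^{-\delta^2+o(1)}$, so at least one does with probability tending to one. At such a point, Lemma 1 gives $|W_s(Y_n)|>\lambda_n$. $\square$

## References

[1] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken (2009).

[2] J. Bigot, A scale-space approach with wavelets to singularity estimation. *ESAIM: Probab. Statist.* **9** (2005) 143–164.

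[3] H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** (1952) 493–507.

[4] R.B. Davies, Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64** (1977) 247–254.

[5] L. Dümbgen and V.G. Spokoiny, Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** (2001) 124–152.

[6] M. Haltmeier and A. Munk, Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. *Appl. Comput. Harmon. Anal.* **36** (2014) 434–460; arXiv:1205.2240.

[7] M.R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer-Verlag (1983).

[8] S. Mallat and W.L. Hwang, Singularity detection and processing with wavelets. *IEEE Trans. Inform. Theory* **38** (1992) 617–643.

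[9] S.O. Rice, Mathematical analysis of random noise. *Bell System Tech. J.* **24** (1945) 46–156.

[10] P. Whittle, Continuous generalizations of Chebyshev's inequality. *Theory Probab. Appl.* **3** (1958) 358–366.
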